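\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{\LARGE \bf A Short Convergence Proof for Decentralized Linearized Consensus ADMM with Quantized Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantized communication lets distributed optimization run over links of limited bandwidth. Han, Du, Johansson and Rikos recently introduced a quantized linearized consensus ADMM for directed graphs. Their main theorem states that it converges linearly to a neighborhood of the optimum. In this paper, we give a short, self-contained proof: the dual variables cancel before any message is quantized, and what remains is a rounded gradient step. The proof (i) keeps the original penalty condition and rate, (ii) needs no multiplier estimates, comparison trajectory or a priori bound on the iterates, and (iii) improves the additive error from first to second order in the quantization level. The original inequality was derived with second-order terms neglected. We obtain it exactly for all quantization levels below an explicit threshold, and show by example that it can fail above that threshold.
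\end{abstract}

\section{Introduction}

In distributed optimization, the nodes of a network minimize a sum of private cost functions by exchanging messages with their neighbors. In practice the links may be one-directional and carry few bits. One way to handle both restrictions is to alternate a local optimization step with a finite-time protocol that averages integers.

The local step may be primal, as in gradient descent, or may involve multipliers, as in the Alternating Direction Method of Multipliers (ADMM) \cite{boyd}. This paper concerns a method presented in the second form, the Decentralized Quantized Linearized Consensus ADMM (DQLCA) of Han, Du, Johansson and Rikos \cite{han}.

\noindent\textbf{Existing Literature.}
Randomized integer averaging was studied in \cite{kashyap}, and the protocol for directed graphs behind DQLCA comes from \cite{rhj}. The work \cite{quagd} combined it with gradient descent, in the algorithm QuAGD, and bounded the averaging error by twice the quantization level $\Delta$. It also stated linear convergence with an $\mathcal O(\Delta^2)$ term, for a step-size interval that is empty unless the problem is well conditioned. Arbitrarily small step sizes were later covered in \cite{rikos25}, with a rate governed by the smallest local strong-convexity constant. Neither statement gives the rate of \cite{han} over its whole parameter range. For unquantized federated learning, \cite{zhou} observed that linearized ADMM differs from the averaged gradient method only by dual terms. The only proof of \cite[Theorem~1]{han} known to us is the original one. It expresses gradients through the multipliers, compares those multipliers with the ones of an unquantized iteration, and carries the resulting errors through a descent inequality.

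\noindent\textbf{Contribution.}
We show that the multipliers can be left out of the analysis.

\noindent\textbf{A.}
We prove the convergence theorem of \cite{han} with an error of order $\Delta^2$ in place of $\Delta$ (Theorem~\ref{thm}). The argument consists of a cancellation, a conservation law, one expanded square and the Cauchy--Schwarz inequality. It is given in full in Appendices~\ref{app:acc} and~\ref{app:thm}.

\noindent\textbf{B.}
The derivation in \cite{han} neglects terms of order $\Delta^2$ and assumes that the nodes already agree. We turn these two conventions into precise conditions, and show that the inequality is false if either is removed (Section~\ref{sec:ex}).

\section{Notation and Background}

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms on $\mathbb R^n$, and $\mathbf 1$ for the all-ones vector. Floors, ceilings, maxima, minima and inequalities of vectors are taken coordinate by coordinate.

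\subsection{Graph-Theoretic Notions}
The network is a directed graph $\mathcal G$ on $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. Node $i$ can transmit to the nodes in $\mathcal N_i^+$. The graph is strongly connected if every node can reach every other along a directed path. Its diameter $D$ is then the least number of edges that always suffices.

\subsection{Quantizers}
For a level $\Delta>0$, a vector $y\in\mathbb R^n$ is encoded as $q(y)=\lfloor y/\Delta\rfloor\in\mathbb Z^n$. Thus
\begin{equation}\label{eq:q}
q(y)\le y/\Delta\le q(y)+\mathbf 1 .
\end{equation}

\section{Problem Formulation}

Node $i$ holds a cost $f_i:\mathbb R^n\to\mathbb R$. Using only quantized messages, the nodes seek to solve
\begin{equation}\label{eq:problem}
\min_{x_i,z\in\mathbb R^n}\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad x_i=z,\ \ i\in\mathcal V .
\end{equation}

\subsection*{Assumptions}
The hypotheses are those of \cite{han}.

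\begin{assumption}\label{ass:graph}
The graph $\mathcal G$ is strongly connected, and $D$ and $\Delta$ are known to all nodes.
\end{assumption}

\begin{assumption}\label{ass:cost}
Each $f_i$ is differentiable, and there are $\mu_i,L_i>0$ such that, for all $x,y\in\mathbb R^n$,
\begin{gather}
f_i(y)\ge f_i(x)+\nabla f_i(x)^\top(y-x)+\tfrac{\mu_i}{2}\|y-x\|^2,\label{eq:mu}\\
\|\nabla f_i(x)-\nabla f_i(y)\|\le L_i\|x-y\| .\label{eq:lip}
\end{gather}
\end{assumption}

We use the averages
\[
F=\frac1N\sum_{i=1}^N f_i,\qquad \mu=\frac1N\sum_{i=1}^N\mu_i,\qquad L=\frac1N\sum_{i=1}^N L_i .
\]
The solution $z^*$ of \eqref{eq:problem} is the unique minimizer of $F$, so $\nabla F(z^*)=0$.

\section{Overview of DQLCA}

\subsection{The Algorithm}
Algorithms~\ref{alg:outer} and~\ref{alg:inner} restate the method of \cite{han}. Communication is synchronous: every piece sent in a round, including one that a node sends to itself, arrives by the end of that round.

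\begin{algorithm}[ht]
\caption{DQLCA \cite{han}}\label{alg:outer}
\textbf{Input:} A penalty $\rho>0$ and vectors $\hat z_i^{[0]},\hat\lambda_i^{[0]}\in\mathbb R^n$ with $\sum_i\hat\lambda_i^{[0]}=0$.\\
\textbf{Iteration:} At step $k\ge0$, node $i$:
\begin{enumerate}
\item sets $\hat x_i^{[k+1]}=\hat z_i^{[k]}-\frac1\rho\big(\nabla f_i(\hat z_i^{[k]})+\hat\lambda_i^{[k]}\big)$;
\item runs Algorithm~\ref{alg:inner} with input $y_i=\hat x_i^{[k+1]}+\hat\lambda_i^{[k]}/\rho$ and calls the output $\hat z_i^{[k+1]}$;
\item sets $\hat\lambda_i^{[k+1]}=\hat\lambda_i^{[k]}+\rho\big(\hat x_i^{[k+1]}-\hat z_i^{[k+1]}\big)$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Quantized averaging \cite{han,rhj}}\label{alg:inner}
\textbf{Input:} A vector $y_i\in\mathbb R^n$ at each node $i$.\\
\textbf{Initialization:} $\chi_i=2q(y_i)$ and $\xi_i=2$.\\
\textbf{Iteration:} Rounds are grouped into blocks of $D$. In each round, node $i$:
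\begin{enumerate}
\item if the round opens a block, sets $M_i=\lceil\chi_i/\xi_i\rceil$ and $m_i=\lfloor\chi_i/\xi_i\rfloor$;
\item sends $M_i,m_i$ to $\mathcal N_i^+$, then replaces $M_i$ by the maximum, and $m_i$ by the minimum, of its own and the received values;
\item while $\xi_i>1$, removes the piece $\lfloor\chi_i/\xi_i\rfloor$ from $\chi_i$, lowers $\xi_i$ by one, and sends the piece to an independent, uniformly chosen node of $\mathcal N_i^+\cup\{i\}$;
\item adds the received pieces to $\chi_i$ and their number to $\xi_i$;
\item if the round closes a block and $\|M_i-m_i\|_\infty\le1$, stops with output $\Delta m_i$.
\end{enumerate}
\end{algorithm}

\subsection{The Convergence Statement}
Put
\begin{equation}\label{eq:theta}
\theta=1-\frac{2\mu}{\rho}+\frac{2L^2}{\rho^2},\qquad C=2+\frac{\sqrt n\,L}{\rho}.
\end{equation}
Let $M_z>0$ bound $\|z^{[k]}-z^*\|$, where $z^{[k]}$ is the consensus variable of the unquantized iteration. Theorem~1 of \cite{han} states that if
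\begin{equation}\label{eq:rho}
\rho>\frac{L^2}{\mu}=\frac{\big(\sum_i L_i\big)^2}{N\sum_i\mu_i},
\end{equation}
then $\theta\in(0,1)$ and
\begin{equation}\label{eq:han}
\big\|\hat z_i^{[k+1]}-z^*\big\|^2\le\theta\big\|\hat z_i^{[k]}-z^*\big\|^2+4CM_z\Delta .
\end{equation}
As \cite[Appendix~III]{han} explains, higher-order terms in $\Delta$ are omitted from \eqref{eq:han}, and the vectors $\hat z_i^{[k]}$ are taken to be equal at all nodes.

\section{Analysis of DQLCA without Dual Variables}

\subsection{Elimination of the Dual Variables}
Substituting step 1 of Algorithm~\ref{alg:outer} into step 2 gives
\begin{equation}\label{eq:cancel}
y_i=\hat z_i^{[k]}-\frac1\rho\nabla f_i\big(\hat z_i^{[k]}\big).
\end{equation}
The multiplier cancels at each node before quantization, so it has no effect on the sequence $\hat z_i^{[k]}$. That sequence follows the QuAGD iteration of \cite{quagd} with step size $1/\rho$.

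\textbf{Comparison with Previous Works.}
A cancellation of the same kind appears in \cite[Appendices~I and~II]{han}, where it serves to estimate the multipliers. Using it to remove them makes the gradient--multiplier identity, the dual error bound, the unquantized iteration and the constant $M_z$ all unnecessary. The analysis in \cite{quagd} passes through bounds on the disagreement between nodes and on the resulting gradient mismatch. We need neither, because the nodes agree exactly. What is left is the classical forward-step estimate (see, e.g., \cite{ryu}), which we rederive in one line. Its factor is $\theta-L^2/\rho^2$, and the spare $L^2/\rho^2$ absorbs the first-order quantization error.

\subsection{Convergence Analysis}
We first record two properties of Algorithm~\ref{alg:inner}. Both are essentially known, the first from \cite{rhj} and the second from \cite[Lemma~1]{quagd} (see also \cite[Lemma~1]{wu}). They are quoted in \cite{han}, and we prove them here. The first says only that the iterates exist; it plays no part in the estimate.

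\begin{lemma}\label{lem:stop}
Under Assumption~\ref{ass:graph}, Algorithm~\ref{alg:inner} stops with probability one.
\end{lemma}
\textit{Proof.} See Appendix~\ref{app:stop}. \hfill$\blacksquare$

\begin{lemma}\label{lem:acc}
Under Assumption~\ref{ass:graph}, when one node stops in Algorithm~\ref{alg:inner}, all nodes stop with the same output $\hat z$. With $\bar y=\frac1N\sum_i y_i$, this output satisfies $\|\hat z-\bar y\|\le2\sqrt n\,\Delta$.
\end{lemma}
\textit{Proof.} See Appendix~\ref{app:acc}. \hfill$\blacksquare$

\begin{theorem}[Global Linear Convergence]\label{thm}
Let Assumptions~\ref{ass:graph} and~\ref{ass:cost} and condition \eqref{eq:rho} hold. Then $\theta\in(0,1)$. For every $\Delta>0$, every node $i$ and every $k\ge1$ (also $k=0$ if the $\hat z_i^{[0]}$ coincide),
\begin{equation}\label{eq:main}
\big\|\hat z_i^{[k+1]}-z^*\big\|^2\le\theta\big\|\hat z_i^{[k]}-z^*\big\|^2+\frac{4n\theta\rho^2}{L^2}\Delta^2 .
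\end{equation}
In particular, for any $M_z>0$, inequality \eqref{eq:han} holds up to a term of order $\Delta^2$, and it holds with nothing omitted whenever
\begin{equation}\label{eq:threshold}
\Delta\le\frac{CM_zL^2}{n\theta\rho^2}.
\end{equation}
\end{theorem}
\textit{Proof.} See Appendix~\ref{app:thm}. \hfill$\blacksquare$

\medskip
Iterating \eqref{eq:main} gives, for $k\ge1$,
\[
\big\|\hat z_i^{[k]}-z^*\big\|^2\le\theta^{k-1}\big\|\hat z_i^{[1]}-z^*\big\|^2+\frac{4n\theta\rho^2\Delta^2}{(1-\theta)L^2}.
\]
The limiting neighborhood therefore has radius $\mathcal O(\Delta)$, independently of the starting point. Inequality \eqref{eq:han} gives only $\mathcal O(\sqrt{M_z\Delta})$.

\begin{remark}\label{rem}
The proof also gives a first-order error term that is valid for every $\Delta$ and contains no factor $\rho$. If $\|\hat z_i^{[k]}-z^*\|\le R$, squaring the first line of \eqref{eq:cs} shows that the last term of \eqref{eq:main} may be replaced by $4\sqrt n\,R\Delta+4n\Delta^2$.
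\end{remark}

\section{Numerical Examples}\label{sec:ex}

Two exact computations show that \eqref{eq:han} cannot hold for all $\Delta$ and all $k$. In both, $f_i(x)=\frac12\|x\|^2$ at every node. Hence $\mu=L=1$, $z^*=0$, and \eqref{eq:rho} reads $\rho>1$.

\emph{A condition on $\Delta$ is needed.}
Take $n=\rho=100$, so that $\theta=0.9802$ and $C=2.1$. Start every node at $-99\Delta\mathbf 1$. By \eqref{eq:cancel}, every input is $-98.01\Delta\mathbf 1$, which is quantized to $-99\cdot\mathbf 1$. Thus $\hat z_i^{[k]}=-99\Delta\mathbf 1$ for all $k$. The value $M_z=990\Delta$ is admissible, whether $z^{[k]}$ is read as the unquantized trajectory from the same start or as the exact average of the current inputs. Yet at every step
\[
\big\|\hat z_i^{[k+1]}\big\|^2-\theta\big\|\hat z_i^{[k]}\big\|^2=19405.98\,\Delta^2,
\]
whereas $4CM_z\Delta=8316\,\Delta^2$.

The particular terms omitted in \cite{han} add up to $8C(1+nC)\Delta^2=3544.8\,\Delta^2$, so restoring them does not close the gap. The reason is that \cite[Appendix~III]{han} uses a maximum-norm bound on the multipliers inside a Euclidean inner product. This drops a factor $\sqrt n$, which is present in Remark~\ref{rem}.

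\emph{Agreement is needed at $k=0$.}
Take $n=1$ and $N=\rho=2$, with $\hat z_1^{[0]}=0$ and $\hat z_2^{[0]}=4$. The inputs are $0$ and $2$, so $|\hat z_1^{[1]}-1|\le2\Delta$ by Lemma~\ref{lem:acc}. For $i=1$, $k=0$ and fixed $M_z$, the left side of \eqref{eq:han} tends to $1$ as $\Delta\to0$, while the right side tends to $0$.

\section{Conclusions and Future Directions}

The consensus variables of DQLCA perform gradient descent with a bounded rounding error. This gives a short proof of the convergence theorem of \cite{han}, with the same rate and a second-order error term. The estimate uses the network only through Lemma~\ref{lem:acc}. Extending it to time-varying or asynchronous communication therefore reduces to finding an averaging protocol with the same guarantee.

\appendices

\section{Proof of Lemma~\ref{lem:stop}}\label{app:stop}
We combine the token picture of \cite{rhj} with a quadratic potential, as in \cite{kashyap}. Fix one coordinate and view the state as $2N$ integer pieces, of which node $i$ holds $\xi_i$. Step 3 re-splits $\chi_i$ into values differing by at most one. It keeps a largest piece and, if $\xi_i\ge2$, sends a smallest one first.

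Re-splitting never widens the range of values. If a node's pieces already differ by at most one, their values are unchanged. Otherwise their sum of squares strictly decreases, because the balanced split is its only minimizer; call this a \emph{drop}. The number of drops is at most the initial sum of squares.

Suppose that node $j$ holds the smallest value $v$ in the network and node $l$ holds the largest value $w\ge v+2$. Until a drop occurs, $l$ keeps a piece $w$. Some node has $\xi_i\ge2$, and so does any node that has just received a piece. By prescribing one destination per round, we can therefore relay pieces along a shortest path to $j$ until $\xi_j\ge2$ for the first time. We then relay $v$ along a shortest path to $l$, which forces a drop. So, whatever the past, a drop occurs within $2D+1$ rounds with probability at least $N^{-2D}$.

Hence, with probability one, the pieces eventually differ by at most one in every coordinate. The next full block then passes the stopping test.

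\section{Proof of Lemma~\ref{lem:acc}}\label{app:acc}
Each round preserves $\sum_i\chi_i$ and $\sum_i\xi_i$ and leaves every $\xi_i\ge1$. So, at the start of any block,
\[
\bar q:=\frac1N\sum_i q(y_i)=\frac{\sum_i\chi_i}{\sum_i\xi_i}
\]
is a convex combination of the ratios $\chi_i/\xi_i$. After the $D$ rounds of the block, every node holds the network-wide minimum $m$ of their floors and maximum $M$ of their ceilings. All nodes therefore stop together, with output $\hat z=\Delta m$, and at that time $m\le\bar q\le M\le m+\mathbf 1$. Averaging \eqref{eq:q} gives $\bar q\le\bar y/\Delta\le\bar q+\mathbf 1$. Thus $0\le\bar y-\hat z\le2\Delta\mathbf 1$, which proves the bound.

\section{Proof of Theorem~\ref{thm}}\label{app:thm}
Add \eqref{eq:mu} to the same inequality with $x$ and $y$ exchanged, and average over $i$. Average \eqref{eq:lip} as well. At $y=z^*$ this gives
\begin{equation}\label{eq:F}
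\begin{aligned}
(x-z^*)^\top\nabla F(x)&\ge\mu\|x-z^*\|^2,\\
\|\nabla F(x)\|&\le L\|x-z^*\| ,
\end{aligned}
\end{equation}
and in particular $\mu\le L$. Put $a=L/\rho$. Then $\theta-a^2\ge(1-a)^2\ge0$, so $\theta>0$. Also, $\theta<1$ is equivalent to \eqref{eq:rho}.

At step $k$ all nodes hold the same vector $x=\hat z_i^{[k]}$, by Lemma~\ref{lem:acc} if $k\ge1$ and by hypothesis if $k=0$. By \eqref{eq:cancel}, the mean input is $\bar y=x-\nabla F(x)/\rho$. With $u=x-z^*$, \eqref{eq:F} gives
\begin{align*}
\|\bar y-z^*\|^2&=\|u\|^2-\frac2\rho\,u^\top\nabla F(x)+\frac1{\rho^2}\|\nabla F(x)\|^2\\
&\le(\theta-a^2)\|u\|^2 .
\end{align*}
Now use the triangle inequality with Lemma~\ref{lem:acc}, and then Cauchy--Schwarz in $\mathbb R^2$:
\begin{equation}\label{eq:cs}
\begin{aligned}
\big\|\hat z_i^{[k+1]}-z^*\big\|&\le\sqrt{\theta-a^2}\,\|u\|+a\cdot\frac{2\sqrt n\,\Delta}{a}\\
&\le\sqrt\theta\,\Big(\|u\|^2+\frac{4n\Delta^2}{a^2}\Big)^{1/2}.
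\end{aligned}
\end{equation}
Squaring gives \eqref{eq:main}. Its last term is at most $4CM_z\Delta$ exactly when \eqref{eq:threshold} holds, which completes the proof.

\end{document}
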